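# The price of foresight in shift-coupling proofs of privacy

Claude

*Autonomous unpublished manuscript*

## Summary

In "Optimizing shift-coupling proofs of privacy for DiPA" (2023), Nittoor shows that a tight proof must let its shifts depend on the differences between neighbouring inputs. The tight proofs in that report may inspect every difference before choosing the first shift. We ask what is lost when a proof knows the path but cannot see future inputs.

We work with pure differential privacy, Laplace noise, inputs that differ by at most 1 in each coordinate, and programs with linear guards whose output reveals their path. Call a proof *local* if, on each path, each shift is an affine function of the current input difference alone.

- **For DiPA, the worst-case price is exactly a factor of 2.** A local proof costs at most twice the true privacy loss, using only the shifts $-1,0,1,\Delta_i$. The factor 2 also holds for arbitrary homogeneous guards on two samples, with any number of stored values. No smaller factor is achievable without seeing future inputs, even with arbitrary couplings and unlimited memory.
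- **For guards on at most $k$ samples, with coefficients $\pm1$ and equal noise rates, the worst-case price is $\Theta(\sqrt k)$.** For arbitrary coefficients and rates it is $\Theta(R)$, where $R$ bounds the ratio of a guard's total noise to its smallest nonzero noise term. The upper bound does not depend on the length of the path or the number of guards.

The best local proof on a path is found by one linear program. The closest earlier guarantee we know is Nittoor's additive bound for relaxed proofs, whose cost can exceed the privacy loss by an unbounded factor.

## Contents

1. Shift-coupling proofs for linear paths
2. Proofs that do not look ahead
3. Closeness of local proofs to tight proofs
4. Can a more elaborate online proof do better?

Lemmata

## 1 Shift-coupling proofs for linear paths

We begin by describing a path through its guards. Absolute values and inequalities between vectors are coordinatewise, and $\|x\|_\varepsilon=\sum_i\varepsilon_i|x_i|$. The distribution $\mathrm{Lap}(a,\varepsilon)$ has density $\frac\varepsilon2e^{-\varepsilon|x-a|}$.

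**Definition 1.1.** *A **linear path** $\rho$ consists of:*

- *noise rates $\varepsilon_1,\dots,\varepsilon_n>0$;*
- *finitely many guards $g\cdot x\ge b_g$ or $g\cdot x>b_g$, with $g\neq0$, whose common solution set $P\subseteq\mathbb R^n$ has nonempty interior;*
- *a set $O\subseteq\{1,\dots,n\}$ of output samples.*

*On input $a\in\mathbb R^n$, the samples $x_i\sim\mathrm{Lap}(a_i,\varepsilon_i)$ are drawn independently. The run follows $\rho$ if $x\in P$, and it then reveals $x_O$.*

**Definition 1.2.** *The **privacy loss** $\mathrm{loss}(\rho)$ is the least $c\ge 0$ such that*

$$\Pr_a[x\in P,\ x_O\in E]\le e^c\Pr_{a+\Delta}[x\in P,\ x_O\in E]$$

*for all $a\in\mathbb R^n$, all $\Delta\in[-1,1]^n$ and all Borel sets $E$.*

We consider programs $\mathcal A$ whose paths of positive probability are linear, and whose output is equivalent to the pair $(\rho,x_O)$. The least privacy parameter of such a program is $\mathrm{loss}(\mathcal A)=\sup_\rho\mathrm{loss}(\rho)$. Upper bounds for paths therefore carry over to programs.

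The main example is the DiPA model of Chadha, Sistla and Viswanathan ("On Linear Time Decidability of Differential Privacy for Programs with Unbounded Inputs", LICS 2021). Its guards are *comparisons* $x_i\ge x_j$ or $x_i<x_j$, where $x_j$ is the last stored sample. We read a missing transition as a transition to a terminal state, and we assume that each state reads an input. An output of `insample'` is an extra sample in $O$ that occurs in no guard. It costs the same for either sign of its difference, so it does not matter that it shares an input with `insample`.

Let $G$ consist of the guard vectors $g$ together with $\pm e_i$ for $i\in O$. The shifts $x\mapsto x+\gamma$ that preserve the path and its outputs form the cone

$$K=\{\gamma: g\cdot\gamma\ge0\text{ for all }g\in G\}.$$

Its dual cone $K^*$ is the set of nonnegative combinations of $G$. Coupling $x$ with $x+\gamma$ costs $\|\gamma-\Delta\|_\varepsilon$, which leads to Nittoor's optimization problem.

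**Definition 1.3.** *The **tight shift-coupling cost** of $\rho$ is*

$$\mathrm{tight}(\rho)=\max_{\Delta\in[-1,1]^n}\ \min_{\gamma\in K}\|\gamma-\Delta\|_\varepsilon .$$

The next proposition combines duality with a standard tail estimate. Its role is to let us measure proofs against the actual privacy loss.

**Proposition 1.1.** *We have*

$$\mathrm{loss}(\rho)=\mathrm{tight}(\rho)=\max\{\|z\|_1: z\in K^*,\ |z|\le\varepsilon\}.$$

*Proof.* By linear programming duality, the inner minimum in Definition 1.3 is the maximum of $-z\cdot\Delta$ over $z\in K^*$ with $|z|\le\varepsilon$. Maximizing over $\Delta$ gives the second equality. The change of variables $x\mapsto x+\gamma$ gives $\mathrm{loss}\le\mathrm{tight}$.

Conversely, fix such a $z$, and choose $\sigma\in\{\pm1\}^n$ with $z\cdot\sigma=\|z\|_1$. Take a bounded box $E$ for which $Q=P\cap\{x_O\in E\}$ has positive measure. Since $z\in K^*$, there is a constant $B$ with $z\cdot x\ge-B$ on $Q$. For $x\in Q$ and $N\in\mathbb N$,

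$$\|x+N\sigma\|_\varepsilon\ge z\cdot(x+N\sigma)\ge N\|z\|_1-B.$$

On input $-N\sigma$, the left side is a sum of $n$ independent standard exponentials. Hence $\Pr_{-N\sigma}[Q]\le e^{-N\|z\|_1+o(N)}$. Applying Definition 1.2 $N$ times gives $\Pr_{-N\sigma}[Q]\ge e^{-N\,\mathrm{loss}(\rho)}\Pr_0[Q]$. Letting $N\to\infty$ shows that $\mathrm{loss}(\rho)\ge\|z\|_1$. □

## 2 Proofs that do not look ahead

We define a permissive class of proofs for the lower bounds and a restrictive subclass for the upper bounds.

### 2.1 Online proofs

For a relation $\Psi\subseteq\mathbb R^2$, write $\Psi(S)$ for the set of points related to some member of $S$.

**Definition 2.1.** *A **coupling step** between distributions $\mu$ and $\mu'$ is a relation $\Psi$ with a Borel cost function $c:\mathbb R\to[0,\infty)$ such that*

$$\int_Se^{-c(x)}\,d\mu(x)\le\mu'(T)\qquad\text{for all Borel }S,T\text{ with }\Psi(S)\subseteq T. \tag{1}$$

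With constant $c$, condition (1) holds for every $(c,0)$-lifting in the sense of Barthe et al. ("Proving Differential Privacy via Probabilistic Couplings", LICS 2016). Allowing $c$ to vary also admits injective alignments whose shift depends on the sample. By (1), every set of positive $\mu$-measure contains a point that has a partner in $\Psi$.

**Definition 2.2.** *Fix a path $\rho$, known to both players of the following game. In round $i=1,\dots,n$:*

1. *The adversary announces inputs $a_i$ and $a_i+\Delta_i$, with $|\Delta_i|\le1$.*
2. *The prover chooses a coupling step $(\Psi_i,c_i)$ between $\mathrm{Lap}(a_i,\varepsilon_i)$ and $\mathrm{Lap}(a_i+\Delta_i,\varepsilon_i)$.*
3. *The adversary chooses $(x_i,x_i')\in\Psi_i$.*

*An **online proof** is a strategy for the prover under which $x\in P$ always implies $x'\in P$ and $x'_O=x_O$. Its cost is the supremum of $\sum_ic_i(x_i)$ over plays with $x\in P$. We write $\mathrm{online}(\rho)$ for the infimum of these costs.*

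The view of a coupling proof as a game is due to Albarghouthi and Hsu ("Synthesizing Coupling Proofs of Differential Privacy", POPL 2018). Their strategies may consult all input variables, whereas ours may consult only the history. This restriction is natural for synthesis. For example, the sparse vector templates in CheckDP (Wang, Ding, Kifer and Zhang, CCS 2020) use only the differences of the current query and the stored threshold. We do not model shadow executions, which can revise earlier choices.

### 2.2 Local proofs as a linear program

**Definition 2.3.** *A **local proof** for $\rho$ is a pair $v\in\mathbb R^n$, $r\in[0,1]^n$ such that the shifts*

$$\gamma_i=v_i+r_i\Delta_i$$

*lie in $K$ for every $\Delta\in[-1,1]^n$. Its cost is $\max_\Delta\|\gamma-\Delta\|_\varepsilon$, and $\mathrm{local}(\rho)$ is the least such cost.*

These are separable instances of the affine decision rules of Ben-Tal, Goryashko, Guslitzer and Nemirovski ("Adjustable robust solutions of uncertain linear programs", 2004). A local proof is both an online proof and a shift-coupling proof, so

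$$\mathrm{online}(\rho)\le\mathrm{local}(\rho)\qquad\text{and}\qquad\mathrm{loss}(\rho)\le\mathrm{local}(\rho).$$

Taking the worst $\Delta$ in the objective and in each constraint gives

$$\mathrm{local}(\rho)=\min\Big\{\sum_i\varepsilon_i(|v_i|+1-r_i)\ :\ r\in[0,1]^n,\ \ g\cdot v\ge|g|\cdot r\ \text{ for all }g\in G\Big\}. \tag{2}$$

Nittoor's relaxed proofs keep the shift constant on assignment transitions, which amounts to imposing $r_i=0$ there. Theorem 4 of that report bounds their excess cost by the sum of the rates on those transitions. No multiplicative bound is possible. The path that stores $x_1$ and checks $x_2\ge x_1$, with rates $\kappa\ge1$ and $1$, has loss 2 and relaxed cost at least $\kappa$.

We will analyze (2) through its dual. For a finite family $F$ of vectors, define its **sum** and its **load** by

$$z(F)=\sum_{g\in F}g,\qquad \ell(F)=\sum_{g\in F}|g|.$$

**Proposition 2.1.** *We have*

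$$\mathrm{local}(\rho)=\max_F\sum_i\min\big(\varepsilon_i,\ell_i(F)\big),$$

*where $F$ ranges over finite families of positive multiples of members of $G$ with $|z(F)|\le\varepsilon$.*

*Proof.* The program (2) is feasible and bounded below. With multipliers $y_g\ge0$ and $F=(y_gg)_{y_g>0}$, its Lagrangian is

$$\sum_i\big(\varepsilon_i|v_i|-z_i(F)v_i\big)+\sum_i\big(\varepsilon_i(1-r_i)+\ell_i(F)r_i\big).$$

The infimum of the first sum is $0$ if $|z(F)|\le\varepsilon$, and $-\infty$ otherwise. The minimum of the second is $\sum_i\min(\varepsilon_i,\ell_i(F))$. □

Propositions 1.1 and 2.1 have the same constraints. The tight cost measures a family after its entries have cancelled. The local cost measures it before they cancel, with coordinate $i$ capped at $\varepsilon_i$. Comparing the two is therefore a matter of removing cancellation.

## 3 Closeness of local proofs to tight proofs

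### 3.1 Guards on two samples

**Definition 3.1.** *A linear path is **pairwise** if each guard involves at most two samples, and each guard involving two samples has $b_g=0$.*

Every DiPA path is pairwise. So is every feasible path made of comparisons among several stored values, as in Chadha, Sistla, Viswanathan and Bhusal ("Deciding Differential Privacy of Online Algorithms with Multiple Variables", CCS 2023).

**Theorem 1.** *For every pairwise path $\rho$, with arbitrary noise rates,*

$$\mathrm{local}(\rho)\le2\,\mathrm{loss}(\rho).$$

*Proof.* We will turn an optimal family from Proposition 2.1 into two families without cancellation.

*Step 0: reducing to a cone with interior.* Let $Z$ be the set of coordinates that vanish identically on $K$, and let $G_0$ be the set of members of $G$ that vanish on $K$. We claim that every member of $G_0$ is supported in $Z$.

For $g\in G_0$ we have $-g\in K^*$, and a nonnegative combination representing $-g$ can use only members of $G_0$. Adding these relations gives a strictly positive combination of all of $G_0$ that equals zero.

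No member of $G_0$ has exactly one nonzero entry outside $Z$, since that coordinate would then vanish on $K$. So each member is either supported in $Z$ or is a homogeneous guard supported outside $Z$. The members of the second kind must cancel among themselves. Each of them is positive at an interior point of $P$, so there are none. This proves the claim.

A coordinate $i\in Z$ contributes exactly $\varepsilon_i$ to both the tight and the local cost, and we may delete it. The two duality formulas apply to the remaining cone, which by the claim has an interior point $\xi$. From now on,

$$\xi\cdot g>0\qquad\text{for every nonzero }g\in K^*.$$

Call a nonzero vector of $K^*$ with at most two nonzero entries a *link*. A positive combination of links is never zero. Let $F$ be optimal in Proposition 2.1, and fix $m_i=\min(\varepsilon_i,\ell_i(F))$.

*Step 1: there is a family of links with load exactly $m$.* Let $U$ be the set of $j$ for which $e_j$ or $-e_j$ lies in $K^*$. We treat the coordinates $i$ one at a time.

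Suppose $\ell_i>\varepsilon_i$. Since $|z_i|\le\varepsilon_i$, two members $g,h$ have opposite signs at $i$. Split off pieces $\alpha g$ and $\beta h$, with $\alpha,\beta\in(0,1]$ and $\alpha g_i=-\beta h_i$, and replace the two pieces by their sum. Take the pieces as large as possible without bringing $\ell_i$ below $\varepsilon_i$.

The new vector is a link that vanishes at $i$. Each replacement either achieves $\ell_i=\varepsilon_i$ or reduces the number of members that are nonzero at $i$, so the process ends. The sum $z$ never changes, and no load increases. The load at $j\ne i$ can fall only if $g$ and $h$ are both supported on $\{i,j\}$. In that case the new link is a multiple of $e_j$, so $j\in U$.

At the end $\ell\le m$, with equality outside $U$. For each $j\in U$, add a multiple of $e_j$ or $-e_j$ to restore the load $m_j$. We no longer need to keep $z$ fixed.

*Step 2: an exchange argument.* Among all finite families of links with load $m$, choose $F$ to maximize $\xi\cdot z(F)$.

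This maximum exists. The links lie in finitely many polyhedral cones, namely the intersections of $K^*$ with coordinate quadrants, and $g\mapsto(g,|g|)$ is linear on each. The attainable pairs $(z,\ell)$ thus form a finitely generated cone. Its slice $\ell=m$ is compact because $|z|\le m$ there.

Call a coordinate *mixed* if $F$ has both a positive and a negative entry in it. We claim that no member of $F$ is nonzero at two mixed coordinates.

Suppose $f\in F$ is nonzero at the mixed coordinates $i$ and $j$. Choose $g,h\in F$, possibly equal, with $g_if_i<0$ and $h_jf_j<0$. Take $\lambda>0$ so small that $\alpha=\lambda|f_i/g_i|$ and $\beta=\lambda|f_j/h_j|$ satisfy $\alpha+\beta<1$. Keep $f$, and replace the pieces $\alpha g$ and $\beta h$ by the links

$$\alpha g+\lambda f=\alpha(g-g_ie_i)+\lambda f_je_j,\qquad \beta h+\lambda f=\beta(h-h_je_j)+\lambda f_ie_i.$$

Since $\lambda|f_i|=\alpha|g_i|$ and $\lambda|f_j|=\beta|h_j|$, the four terms on the right carry the same load as the removed pieces. Load is lost only if the two terms of a new link partly cancel. That link is then a nonzero multiple of a unit vector, and we scale it up to restore the load.

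The new family has load $m$, and $\xi\cdot z$ has increased by at least $2\lambda\,\xi\cdot f>0$. This contradicts maximality and proves the claim.

*Step 3: splitting the family.* Let $F_+$ contain the members with a positive entry at a mixed coordinate, and let $F_-$ contain the rest. By Step 2, neither family has entries of opposite signs in the same coordinate. Hence

$$|z(F_+)|+|z(F_-)|=m\le\varepsilon.$$

Both sums lie in $K^*$, so Proposition 1.1 gives

$$\mathrm{local}(\rho)=\|m\|_1=\|z(F_+)\|_1+\|z(F_-)\|_1\le2\,\mathrm{tight}(\rho)=2\,\mathrm{loss}(\rho).\qquad\square$$

For comparisons, the optimal local proof has a particularly simple form.

**Corollary 1.1. (Four couplings suffice)** *If all guards of $\rho$ are comparisons, then some optimal local proof fixes, for each $i$, one of the rules*

$$\gamma_i=-1,\qquad\gamma_i=0,\qquad\gamma_i=1,\qquad\gamma_i=\Delta_i.$$

*Its cost is at most $2\,\mathrm{loss}(\rho)$. On a DiPA path it can be found with $O(n)$ arithmetic operations.*

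*Proof.* We use the threshold rounding familiar from the half-integrality of vertex cover. Describe an optimal local proof by the intervals $[l_i,u_i]=[v_i-r_i,v_i+r_i]$. A constraint $\gamma_i\le\gamma_j$ says $u_i\le l_j$, and an output requires $l_i=u_i=0$. Sample $i$ costs $\varepsilon_i(1+d_i)$, where $d_i=\max(l_i,-u_i)\ge-1$.

Draw $\tau$ uniformly from $(0,1)$, and apply $q(x)=\mathrm{sgn}(x)\mathbf 1[|x|>\tau]$ to every endpoint. Since $q$ is odd and nondecreasing, the constraints survive and $d_i$ becomes $q(d_i)$. We have $\mathbb E\,q(d_i)=\min(d_i,1)\le d_i$, so some $\tau$ does not increase the cost. The intervals $[0,1]$ and $[-1,0]$ can be shrunk to $\{0\}$ at no charge, which leaves the four rules.

On a DiPA path, each sample is compared with at most one earlier sample, so the constraints form a forest. Dynamic programming over this forest, with four labels per vertex, finds the optimum. □

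### 3.2 Arbitrary linear guards

Sample $i$ contributes noise of scale $|g_i|/\varepsilon_i$ to the guard $g$. The relevant parameter compares the total noise in a guard with its smallest contribution.

**Definition 3.2.** *The **imbalance** of a nonzero vector $g$ is*

$$\frac{\big(\sum_jg_j^2/\varepsilon_j^2\big)^{1/2}}{\min_{i:\,g_i\ne0}|g_i|/\varepsilon_i}.$$

A guard on $k$ samples of equal rate, with coefficients $\pm1$, has imbalance $\sqrt k$.

**Theorem 2.** *Let $R\ge1$, and let $\rho$ be a linear path whose guards all have imbalance at most $R$. Then*

$$\mathrm{local}(\rho)\le110\,R\,\mathrm{loss}(\rho).$$

*Proof.* Let $F$ be optimal in Proposition 2.1. Its members have imbalance at most $R$, since unit vectors have imbalance 1. Lemma 5 provides $t\in[-1,1]^F$ such that $w=\sum_gt_gg$ satisfies

$$|w|\le\varepsilon\qquad\text{and}\qquad\|w\|_1\ge\frac{\mathrm{local}(\rho)}{55R}.$$

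The vectors $z^\pm=\frac12(z(F)\pm w)=\frac12\sum_g(1\pm t_g)g$ lie in $K^*$ and satisfy $|z^\pm|\le\varepsilon$. By Proposition 1.1,

$$\|w\|_1=\|z^+-z^-\|_1\le2\,\mathrm{loss}(\rho).\qquad\square$$

The comparisons between local and tight cost in Theorems 1 and 2 also hold for sensitivities $|\Delta_i|\le s_i$. For $s_i>0$, rescaling the sample preserves both the pairwise property and the imbalance. For a non-input state, let $s_i\to0$. The tight cost is continuous in $s_i$, and the local cost is nondecreasing in it.

## 4 Can a more elaborate online proof do better?

Online proofs may remember the whole history and use relations other than shifts. We now show that this does not improve the factor in Theorem 1, or the order of the factor in Theorem 2.

In each argument we fix an online proof of finite cost $C$ and a small $\eta>0$. We write $c_i$ for $c_i(x_i)$, and we call $x_i'-x_i$ the *gap* of sample $i$. The adversary has two moves, both supplied by Lemma 6.

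- **Push.** For any $L$, the adversary can obtain a pair with $x_i>L$ whose gap is at least $1-c_i/\varepsilon_i-\eta$.
- **Charge.** Suppose the guards require $x_i\in I$ in the first run and $x_i'\in I-d$ in the second, where $I$ is a closed interval of positive length that is bounded above. The adversary can obtain a pair with $x_i\in I$ and $c_i\ge\varepsilon_i(1+d)$.

The mirror images of both moves are also available.

Lemma 6 allows two other outcomes: a single step costs more than $C$, or the second run violates a guard. On the paths below, the adversary can always finish the play with $x\in P$, because each later sample only needs to land in a set of positive measure. Both outcomes are therefore impossible against an online proof of cost $C$.

### 4.1 The factor 2 is optimal for DiPA

**Theorem 3.** *For every integer $p\ge1$, there is a DiPA $\mathcal A_p$ with a path $\rho$ such that*

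$$\mathrm{loss}(\mathcal A_p)\le2p+2\qquad\text{and}\qquad\mathrm{online}(\rho)\ge4p-2.$$

*Proof.* The automaton runs $p$ copies of the following block in sequence.

1. Draw $x_1$ with rate $1$, and store it under the guard `true`.
2. Draw $x_2$ with rate $p$. If $x_2\ge x_1$, store it. Otherwise, terminate.
3. Draw $x_3$ with rate $1$. If $x_3\ge x_2$, continue. Otherwise, terminate.

All outputs are symbols, and the two branches of a comparison have different outputs. Let $\rho$ be the path that completes every block.

On a completed block, use the shifts

$$\gamma_1=\min(\Delta_1,\Delta_2),\qquad\gamma_2=\Delta_2,\qquad\gamma_3=\max(\Delta_2,\Delta_3).$$

Here $\gamma_1$ looks one input ahead. The cost is

$$(\Delta_1-\Delta_2)_++(\Delta_2-\Delta_3)_+\le(1-\Delta_2)+(1+\Delta_2)=2.$$

Any path has at most one block that is not completed. There we set every shift to $\Delta_2$, or to $\Delta_1$ if only one sample is drawn, at a cost of at most 4. Thus $\mathrm{loss}(\mathcal A_p)\le2(p-1)+4$.

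Now consider one block of $\rho$ in the online game. The adversary pushes the first sample, obtaining a gap of at least $1-c_1-\eta$.

- If $c_1\le2-2/p$, the adversary applies the mirrored charge to the guard $x_2\ge x_1$. This gives $c_2\ge p(2-c_1-\eta)$, so $c_1+c_2\ge4-2/p-p\eta$.
- If $c_1>2-2/p$, the adversary pushes the second sample with $L=x_1$, obtaining a gap of at least $1-c_2/p-\eta$. The mirrored charge on $x_3\ge x_2$ gives $c_3\ge2-c_2/p-\eta$. Hence $c_1+c_2+c_3\ge4-2/p-\eta$.

In either case the adversary completes the block in the first run. Summing over the blocks and letting $\eta\to0$ gives $C\ge4p-2$. □

### 4.2 The factor $R$ is optimal up to a constant

**Proposition 4.1.** *Let $H$ be a real matrix with $q$ rows. Consider the path that first draws a vector of samples $h$, then draws $q$ blocks of $b$ samples $x_{j,1},\dots,x_{j,b}$ of rate $\kappa$, and has the guards*

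$$-1\le(Hh)_j+\sum_{i=1}^bx_{j,i}\le1\qquad(j=1,\dots,q).$$

*Every online proof for this path costs at least $\kappa qb$.*

*Proof.* The adversary chooses any related pairs for $h$. Consider block $j$. By symmetry, we may assume that $(H(h'-h))_j\ge0$. The adversary pushes the first $b-1$ samples of the block. The partial sum in guard $j$ is then larger in the second run by

$$d\ge(b-1)(1-\eta)-\frac1\kappa\sum_{i<b}c_{j,i}.$$

The last sample must lie in an interval $I$ of length 2 in the first run, and in $I-d$ in the second. A charge gives $c_{j,b}\ge\kappa(1+d)$. The block therefore costs at least $\kappa b(1-\eta)$. Sum over the blocks and let $\eta\to0$. □

**Theorem 4.** *For every real $k\ge2$, there is a program $\mathcal A$ with a path $\rho$ such that*

$$\mathrm{online}(\rho)\ge\frac{\sqrt k}{4}\,\mathrm{loss}(\mathcal A)>0.$$

*All noise rates of $\mathcal A$ equal 1, and each guard involves at most $k$ samples, with coefficients $\pm1$. In particular, its guards have imbalance at most $R=\sqrt k$.*

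*Proof.* Let $p$ be the power of two with $2p\le k<4p$, and let $H$ be a $p\times p$ Hadamard matrix. Let $\rho$ be the path in Proposition 4.1 with $q=b=p$ and all rates 1. The program $\mathcal A$ tests the inequalities of $\rho$ in order and reports the first failure, if any. We have $\mathrm{online}(\rho)\ge p^2$, and the loss is positive by Proposition 1.1.

A proof that looks ahead can cancel all the differences by shifting $h$. Put $y_j=\sum_i\Delta_{j,i}$, so that $\|y\|_2\le p^{3/2}$. Use the shift $\Delta_{j,i}$ on each $x_{j,i}$, which costs nothing, and the shift $-H^{-1}y$ on $h$. The value tested by every guard is unchanged, so these shifts are valid on every path. Since $\|H^{-1}y\|_2=\|y\|_2/\sqrt p$,

$$\mathrm{loss}(\mathcal A)\le p+\|H^{-1}y\|_1\le p+\|y\|_2\le2p^{3/2}.$$

The ratio is at least $\sqrt p/2\ge\sqrt k/4$. □

The same construction shows that both conditions in Definition 3.1 are needed.

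**Proposition 4.2.** *With unrestricted noise rates, $\mathrm{online}(\rho)/\mathrm{loss}(\rho)$ is unbounded for guards on two samples with constant terms. It is also unbounded for homogeneous guards on three samples, when one sample is output.*

*Proof.* Draw $h$ with rate 1 and then $x$ with rate $\kappa$, under the guards $-1\le x-h\le1$. Shifting both samples by $\Delta_x$ costs at most 2, whereas Proposition 4.1 gives an online cost of at least $\kappa$.

For the second claim, first draw and output a sample $w$ of rate 1, and use the guards $-w\le x-h\le w$. The loss is at most 3. The adversary chooses $w>0$, an online proof must have $w'=w$, and the same lower bound applies. □

All our proofs are allowed to know the path in advance, so the results measure only the value of knowing future inputs. We leave open the best constant in Theorem 2.

## Lemmata

### For the proof of Theorem 2

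The next lemma is a relative of partial colouring for the Komlós problem, which goes back to Spencer ("Six standard deviations suffice", 1985). Discrepancy bounds make a signed sum small in every coordinate. This includes the recent dimension-free bound of Guo, Fang and Lu (see also Akbas and Sra, arXiv:2609.27172). We need the sum to be large in $\ell_1$ at the same time, and we give a direct proof. The idea of combining a barrier potential with second-order perturbations comes from algorithmic discrepancy, for example Bansal, Laddha and Vempala ("A Unified Approach to Discrepancy Minimization", 2022).

**Lemma 5.** *Let $F$ be a finite family of nonzero vectors of imbalance at most $R$, and let $V=\sum_i\min(\varepsilon_i,\ell_i(F))$. There exists $t\in[-1,1]^F$ such that $w(t)=\sum_gt_gg$ satisfies*

$$|w(t)|\le\varepsilon\qquad\text{and}\qquad\|w(t)\|_1\ge\frac V{55R}.$$

*Proof.* Assume that $F$ is nonempty, and discard the coordinates with zero load. Put

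$$W=\max\{\|w(t)\|_1:t\in[-1,1]^F,\ |w(t)|\le\varepsilon\}>0,\qquad\lambda=W/V.$$

We will maximize a smoothed version of $\|w\|_1$ minus some penalties. At the maximum, the curvature of the smoothed norm is bounded by that of the penalties, and this forces $W$ to be large.

*Step 1: the potential.* Define

$$m_i=\min(\varepsilon_i,\ell_i),\qquad\theta_i=m_i/\ell_i\le1,\qquad\pi_i=m_i/V.$$

Thus $\pi$ is a probability distribution on the coordinates. Let

$$B_{ji}=\theta_i\sum_{g:\,g_i\ne0}|g_j|/\varepsilon_j.$$

By the triangle inequality and the bound on the imbalance,

$$\Big(\sum_jB_{ji}^2\Big)^{1/2}\le\theta_i\sum_gR\,|g_i|/\varepsilon_i=R\,m_i/\varepsilon_i\le R.$$

Choose the penalty weights

$$\beta_j=\frac W{R^2}\sum_i\pi_iB_{ji}^2,\qquad\alpha_g=8\lambda\sum_i\theta_i|g_i|.$$

Then $\sum_j\beta_j\le W$ and $\sum_g\alpha_g=8W$. Every $\beta_j$ is positive because $B_{jj}>0$.

Let $f_i(x)=\sqrt{x^2+\lambda^2m_i^2}$, and let $\psi(u)=(1-u^2)^{-2}$ for $|u|<1$. We have $\psi\ge1$ and $\psi''=(4+20u^2)\psi^2\le24\psi^2$. For $t\in[-1,1]^F$ with $|w_j(t)|<\varepsilon_j$ for every $j$, define

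$$\Phi(t)=\sum_if_i(w_i(t))-\sum_j\beta_j\,\psi\big(w_j(t)/\varepsilon_j\big)-\sum_g\alpha_gt_g^2.$$

As any $|w_j|$ approaches $\varepsilon_j$, the potential tends to $-\infty$. It therefore attains a maximum. Fix a maximizer $t$, and write $w=w(t)$ and $\psi_j=\psi(w_j/\varepsilon_j)$.

The first sum in $\Phi(t)$ is at most $\|w\|_1+\lambda V\le2W$. Comparing with $\Phi(0)=W-\sum_j\beta_j$ gives

$$\sum_j\beta_j(\psi_j-1)+\sum_g\alpha_gt_g^2\le W.$$

In particular,

$$\sum_j\beta_j\psi_j\le2W\qquad\text{and}\qquad\sum_{g:\,|t_g|=1}\alpha_g\le W. \tag{3}$$

*Step 2: three averages.* Call $g$ *free* if $|t_g|<1$, and put

$$X_i=\frac{f_i(w_i)}{\lambda m_i},\qquad Y_i=1+\frac1{R^2}\sum_j\psi_jB_{ji}^2,\qquad S_i=\frac1{\ell_i}\sum_{g\text{ free}}|g_i|\in[0,1].$$

The definitions and (3) give

$$\begin{aligned}
\mathbb E_\pi X&=\frac1W\sum_if_i(w_i)\le2,\\
\mathbb E_\pi Y&=1+\frac1W\sum_j\beta_j\psi_j\le3,\\
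\mathbb E_\pi(1-S)&=\frac1{8W}\sum_{g:\,|t_g|=1}\alpha_g\le\frac18.
\end{aligned}$$

By Hölder's inequality with exponents $5$, $5/3$ and $5$,

$$\frac78\le\mathbb E_\pi S^{2/5}\le\Big(\mathbb E_\pi\frac{S^2}{X^3Y}\Big)^{1/5}2^{3/5}\,3^{1/5}.$$

Therefore

$$\mathbb E_\pi\frac{S^2}{X^3Y}\ge\frac{(7/8)^5}{24}>\frac1{47}. \tag{4}$$

*Step 3: a random perturbation.* Define the $F\times n$ matrix $D$ by $D_{gi}=\theta_i\,\mathrm{sgn}(g_i)$ if $g$ is free, and $D_{gi}=0$ otherwise, with $\mathrm{sgn}(0)=0$. Let

$$J_{ji}=\sum_gD_{gi}\,g_j/\varepsilon_j.$$

For $s\in\mathbb R^n$ we have $w_j(Ds)=\varepsilon_j(Js)_j$. Moreover, $|J_{ji}|\le B_{ji}$ and $\varepsilon_iJ_{ii}=m_iS_i$.

Write $J_j$ for row $j$ of $J$, viewed as a column vector. Let $s$ be a centred Gaussian vector with covariance $M^{-1}$, where

$$M=R^2I+\sum_j\psi_jJ_jJ_j^{\mathsf T}.$$

We need three variance estimates.

(a) A vector of imbalance at most $R$ has at most $R^2$ nonzero entries. Each row of $D$ thus has norm at most $R$. Since $M\succeq R^2I$, we get $\mathbb E(Ds)_g^2\le1$.

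(b) Since $M\succeq\psi_jJ_jJ_j^{\mathsf T}$, we get $\mathbb E(Js)_j^2=J_j^{\mathsf T}M^{-1}J_j\le1/\psi_j$.

(c) By Cauchy–Schwarz, $J_{ii}^2\le(J_i^{\mathsf T}M^{-1}J_i)\,M_{ii}$. Since $M_{ii}\le R^2Y_i$, we get

$$\varepsilon_i^2\,\mathbb E(Js)_i^2\ge\frac{m_i^2S_i^2}{R^2Y_i}.$$

*Step 4: the second-order condition.* The direction $Ds$ moves only free coefficients, so sufficiently small steps from $t$ along $\pm Ds$ are feasible. The second derivative of $\Phi$ in this direction is nonpositive. For every $s$, then,

$$\sum_if_i''(w_i)\,\varepsilon_i^2(Js)_i^2\le24\sum_j\beta_j\psi_j^2(Js)_j^2+2\sum_g\alpha_g(Ds)_g^2.$$

By (a), (b) and (3), the expectation of the right side is at most $48W+16W=64W$. On the left, $f_i''(w_i)=1/(\lambda m_iX_i^3)$. By (c) and (4), the expectation of the left side is at least

$$\sum_i\frac{m_iS_i^2}{\lambda R^2X_i^3Y_i}=\frac{V^2}{WR^2}\,\mathbb E_\pi\frac{S^2}{X^3Y}\ge\frac{V^2}{47\,WR^2}.$$

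Hence $V^2\le3008\,R^2W^2\le(55RW)^2$. □

### For the proofs in Section 4

**Lemma 6.** *Fix $\varepsilon>0$. In both parts, $(\Psi,c)$ is any coupling step between $\mu=\mathrm{Lap}(a,\varepsilon)$ and $\mu'=\mathrm{Lap}(a+1,\varepsilon)$.*

1. ***(Push)*** *Given $C\ge0$, $\eta>0$ and $L\in\mathbb R$, one can choose $a$, independently of the step, so that $\Psi$ contains a pair $(x,x')$ with $x>L$ and*
$$c(x)>C\qquad\text{or}\qquad x'-x\ge1-c(x)/\varepsilon-\eta.$$
2. ***(Charge)*** *Let $I$ be a closed interval of positive length with right endpoint $a$, and let $d\in\mathbb R$. Then $\Psi$ contains a pair $(x,x')$ with $x\in I$ and*
$$x'\notin I-d\qquad\text{or}\qquad c(x)\ge\varepsilon(1+d).$$

*Proof.* The density of $\mu$ equals $\frac\varepsilon2e^{\varepsilon(x-a)}$ for $x\le a$. The density of $\mu'$ is at most $\frac\varepsilon2e^{\varepsilon(x-a-1)}$ everywhere.

For the first part, take $a=L+N/\varepsilon$ with $N$ large, and suppose that no such pair exists. Then $c\le C$ almost everywhere on $(L,a]$. Parametrize this interval by $y=\varepsilon(x-a)\in(-N,0]$, and put $\varphi(y)=y-c(x)$. Almost everywhere, $-N-C\le\varphi\le0$.

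Every partner $x'$ of $x$ satisfies $\varepsilon(x'-a-1)<\varphi(y)-\varepsilon\eta$. Applying (1) to the set where $\varphi\le\tau$ gives

$$\int_{-N}^0e^{\varphi(y)}\,\mathbf 1[\varphi(y)\le\tau]\,dy\le e^{\tau-\varepsilon\eta}\qquad\text{for every }\tau\in\mathbb R.$$

Multiply by $e^{-\tau}$ and integrate over $\tau\in[-N-C,\sqrt N]$. We obtain

$$N\big(1-e^{-\sqrt N}\big)\le\big(N+C+\sqrt N\big)e^{-\varepsilon\eta}.$$

This is false once $N$ is large enough in terms of $C$ and $\varepsilon\eta$.

For the second part, we may assume that $\Psi(I)\subseteq I-d$. Then (1) gives

$$\int_Ie^{-c}\,d\mu\le\mu'(I-d)\le e^{-\varepsilon(1+d)}\mu(I).$$

So $c\ge\varepsilon(1+d)$ on a subset of $I$ of positive measure, and some point of that subset has a partner in $\Psi$. □
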